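# Sharing Versus Slicing in Multi-Tier Preemptive Edge Systems: The Sharp Mean-Field Gain in Age of Information

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider $N$ devices that offload tasks through a tree of bufferless, preemptive, exponential edge servers. We ask how much age of information (AoI) is saved by sharing these servers instead of cutting them into private slices. Suppose that the servers of each tier are alike, and that every server above the first tier merges at least $b\ge2$ streams. We take the mean-field limit, in which the time needed to cross the shared tree tends to zero. For identical devices that offload all their tasks, sharing then divides the servers' contribution to the average AoI by a factor between $1$ and
$$\psi(1/b)=1+b^{-1}+b^{-3}+b^{-6}+b^{-10}+\cdots,$$
where $\psi$ is Ramanujan's theta function. A single server gives the factor $1$. Deep balanced trees approach the upper end, which is $1.6416\ldots$ for $b=2$. With local processors and finitely many device types, the tree acts in the limit as one server sped up by such a factor. The proofs rest on throughput bounds that hold, for Poisson inputs, in every finite tree of this kind and at every load.

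## I. Introduction

Multi-access edge computing lets power-limited devices send time-critical tasks to nearby servers. An operator can let all devices share a fast server, or can give each device a slow private slice of it. Sharing shortens service times, but under preemption it also lets the devices destroy one another's tasks.

In the model of Aggarwal, Zaman, Bastopcu, Ulukus and Başar [1], these two effects can cancel exactly. There, $N$ devices with task rate $\lambda$ and transmitter rate $\mu_1$ share an edge server (ES) of rate $N\mu_3$. If every task is offloaded, each transmitter emits packets at rate $r=(1/\lambda+1/\mu_1)^{-1}$, the ES load is $\rho=r/\mu_3$, and the mean-field AoI formula of [1] reduces to
$$\frac{1+\rho}{r}=\frac1\lambda+\frac1{\mu_1}+\frac1{\mu_3}.$$
The right side is the AoI of a device with a private server of rate $\mu_3$ [4]. Sharing has gained nothing.

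In this work, we aim to: 1) decide whether this cancellation persists when tasks cross several tiers of shared servers, and 2) find the largest possible gain if it does not. Treating the input of every tier as Poisson predicts that it persists. However, as noted in [1], the output of a preemptive server is not Poisson, and an exact stochastic hybrid systems analysis must record which servers ahead of a merge are idle. In a tree, the number of such states is exponential in the number of servers.

*Related Work:* Yates and Kaul [3] found a gain from sharing a first-come-first-served queue. For Poisson sources at one preemptive server, the cancellation above is implicit in their formula. The offloading games of [1], [2] have a single ES. For one source, the age distribution is known in preemptive lines [4], [5] and in general preemptive memoryless networks [6], and [7] gives a recursion for inter-departure times in a line. Recent work treats several sources at one pool of parallel servers [8], and one source whose stream is split and merged [9]. To our knowledge, the gain from sharing a multi-tier tree has not been determined.

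Two of our ideas come from coalescing random walks. Lemma 1 is a form of the empty-interval method [10]; see [11] for a recent treatment that includes totally asymmetric motion on a line. Correcting a rate equation by a two-particle collision probability, as our quantity $\Gamma$ does, is in the spirit of van den Berg and Kesten [12].

Our contributions are as follows. Theorem 1 gives sharp two-sided throughput bounds for finite Poisson-fed hierarchies. Theorem 2 shows that, in the mean-field limit, a hierarchy fed by the non-Poisson transmitters of [1] obeys the single-server AoI formula with a reduced load. Theorem 3 combines the two into the sharp gain. Corollary 1 determines when this gain survives the selfish choice of rates by identical, fully offloading devices.

**Notations:** $\exp(a)$ is an exponential random variable of rate $a$, and the terms of a sum of such variables are independent. The variables $\xi_0,\xi_1,\ldots$ are i.i.d. with density $e^{-|x|}/2$. The Lebesgue measure of a set $B$ is $|B|$. For $0<z<1$, we write $\psi(z):=\sum_{i\ge0}z^{i(i+1)/2}$.

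## II. $N$-User Multi-Tier Problem

The devices are those of [1]. Tasks arrive at a device as a Poisson process of rate $\lambda$. Independently, each goes to a local processor of rate $\mu_2$ with probability $p$, and otherwise to a transmitter of rate $\mu_1>0$. All service times are exponential. At every server, a new arrival preempts and discards the packet in service. With $c:=\lambda(1-p)$, the transmitter emits a renewal stream whose gaps and rate are
$$Y\sim\exp(c)+\exp(\mu_1),\qquad r=\frac{c\mu_1}{c+\mu_1}.$$

An offloaded task visits one server in each of $n$ tiers, and its result returns instantly. A tier-1 server is attached to $N_1\ge1$ devices. For $k\ge2$, a tier-$k$ server merges the outputs of $b_k$ servers of tier $k-1$, so it serves $N_k=b_kN_{k-1}$ devices. The root serves all $N=N_n$ devices. We fix an integer $b\ge2$ and assume that $b_k\ge b$ for $2\le k\le n$.

Tier $k$ has capacity $1/s_k$ per device, so its mean service time is $m_k:=s_k/N_k$. Put
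$$S:=\sum_{k=1}^n s_k,\qquad \tau:=\sum_{k=1}^n m_k .$$
We call this system a *hierarchy*. It is *balanced* if all $b_k=b$ and all $s_k=S/n$. The *mean-field limit* is $\tau\to0$ with $S$ fixed. It covers the limit in [1], where $n=1$, $S=1/\mu_3$ and $N\to\infty$. It also covers balanced hierarchies with $n\to\infty$, since these have $\tau\le2S/n$.

In the *sliced* system, each tier-$k$ server is replaced by $N_k$ private servers of mean service time $s_k$. The capacity of every tier is unchanged.

The AoI of a device is the time since the generation of its freshest completed task. Let $\Delta^{\rm sh}$ and $\Delta^{\rm sl}$ be its stationary means in the shared and sliced systems.

**Problem 1.** *How much smaller than $\Delta^{\rm sl}$ can $\Delta^{\rm sh}$ be in the mean-field limit, for identical devices with $p=0$?*

The local and offloaded streams are independent. Hence, in either system,
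$$\Delta=\int_0^\infty \mathbb P(A_{\rm loc}>t)\,\mathbb P(A>t)\,dt, \tag{1}$$
where $A_{\rm loc}$ and $A$ are the ages of the two branches. By stationarity, $A$ has the law of the first delivery time of an offloaded task generated after time $0$.

In a private preemptive line, the age is a sum of independent exponentials, one for the source and one for each server [5]. Thus $A_{\rm loc}\sim\exp(\lambda p)+\exp(\mu_2)$, with $A_{\rm loc}=\infty$ if $p=0$, and
$$\Delta^{\rm sl}=1/r+S\qquad\text{if }p=0. \tag{2}$$

## III. Throughput Calculation

In this section, every device is replaced by a Poisson stream of rate $r>0$ that enters tier 1 directly. Let $R_k$ be the output rate of a tier-$k$ server. Define $S_{\rm eff}(r)$ by
$$\frac N{R_n}=\frac1r+S_{\rm eff}(r). \tag{3}$$
The left side is the mean time between deliveries to one device. The fraction of packets delivered is $1/(1+rS_{\rm eff}(r))$.

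### A. Empty Intervals

Give each server a Poisson clock of its service rate. At each ring, the packet in service, if any, departs.

For a stationary stream, let $X$ be the time from a fixed instant back to the latest packet. We call $G(x):=\mathbb P(X\le x)$ the *profile* of the stream. It is the probability that an interval of length $x$ contains a packet, and the rate of the stream is $G'(0+)$. Merging $\beta$ independent streams of profile $H$ gives the profile $1-(1-H)^\beta$.

**Lemma 1.** *Let a stationary stream feed an independent server of mean service time $m$. The output profile is the distribution function of $|\varepsilon X+m\xi_0|$, where $\varepsilon$ is a fair sign and the three variables are independent.*

*Proof.* Let $u(t)$ be the last ring before $t$. There is a departure in $(0,x]$ exactly when there is an arrival in $(u(0),u(x)]$. This has probability $\mathbb E[G(x-E_1+E_2);\,E_1<x]$, where $E_1,E_2$ are independent $\exp(1/m)$ variables.

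Extend $G$ to the odd function $G(y)=2\mathbb P(\varepsilon X\le y)-1$. Given $E_1>x$, the variable $x-E_1+E_2$ is symmetric, so the restriction $E_1<x$ can be dropped. Since $E_2-E_1\sim m\xi_0$, the probability equals
$$\mathbb E\,G(x+m\xi_0)=\mathbb P(|\varepsilon X+m\xi_0|\le x).\qquad\blacksquare$$

We use three standard facts about log-concave densities [15], [16]. They are closed under convolution, and their tail functions are log-concave. Also, a nonnegative variable $W$ with such a density satisfies $\mathbb EW^2\le2(\mathbb EW)^2$.

Call a profile *regular* if it has a positive, nonincreasing, log-concave density on $(0,\infty)$. Poisson streams are regular. Merging i.i.d. streams preserves regularity, because the new density is $\beta(1-H)^{\beta-1}H'$. A server preserves it by Lemma 1, because $\varepsilon X$ has an even log-concave density. Thus every stream in the hierarchy is regular.

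For a regular profile $H$ of rate $R$, the function $H$ is concave and $-\log(1-H)$ is convex. In particular,
$$1-e^{-Rx}\le H(x)\le Rx. \tag{4}$$

Let $G_k$ and $H_k$ be the input and output profiles of a tier-$k$ server. Define
$$D_k:=\sum_{j=k}^n m_j\xi_j,\qquad d_k:=\mathbb E|D_k|,\qquad \ell_k(a):=\mathbb Ee^{-a|D_k|}.$$
The density $f_k$ of $|D_k|$ is nonincreasing and log-concave. Consider the positive linear functional
$$\Lambda_k(G):=\int_0^\infty G(x)\,(-f_k'(x))\,dx .$$
For a profile $G$, it equals $\mathbb Ef_k(X)$, which is the density of $|\varepsilon X+D_k|$ at zero. By Lemma 1, this is the throughput of the stream if it crosses tiers $k,\ldots,n$ with no further merging. Therefore
$$\Lambda_k(G_k)=\Lambda_{k+1}(H_k)\quad(k<n),\qquad \Lambda_n(G_n)=R_n. \tag{5}$$

### B. The Cost of One Merge

We drop the index $k$ for now. Integration by parts gives
$$\Lambda(1-e^{-ax})=a\ell(a),\qquad \Lambda\big(1-(1+ax)e^{-ax}\big)=-a^2\ell'(a),\qquad \Lambda(x^2)=2d. \tag{6}$$
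The density $e^{-ax}f(x)/\ell(a)$ is log-concave, so the moment inequality above gives $\ell\ell''\le2(\ell')^2$. This says that $1/\ell$ is convex. Its slope at zero is $d$. Using also Jensen's inequality, we obtain
$$-\ell'(a)\ge d\,\ell(a)^2,\qquad 1+ad\le1/\ell(a)\le e^{ad}. \tag{7}$$

The next lemma is the main step. Its lower bound does not depend on the load.

**Lemma 2.** *Let $H$ be regular with rate $R$, let $\beta\ge1$ be an integer, and let $G=1-(1-H)^\beta$. Then*
$$(\beta-1)d\ \le\ \frac\beta{\Lambda(G)}-\frac1{\Lambda(H)}\ \le\ (\beta-1)d\,e^{(\beta+1)Rd}.$$

*Proof.* Let $h=-\log(1-H)$. For real $t\ge1$, put $U=1-e^{-th}$ and $F(t)=\Lambda(U)$. With the convex function $\varphi(u):=u+(1-u)\log(1-u)$, we have
$$\frac{d}{dt}\,\frac t{F(t)}=\frac{F(t)-tF'(t)}{F(t)^2}=\frac{\Lambda(\varphi(U))}{\Lambda(U)^2}. \tag{8}$$
We show that this is at least $d$, using the single-crossing argument of [17].

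Since $0<\Lambda(U)<\Lambda(1)$, there is $a>0$ such that $U_a:=1-e^{-ax}$ satisfies $\Lambda(U_a)=\Lambda(U)$. Since $h(x)/x$ is nondecreasing, there is $x_0\in[0,\infty]$ with $U\le U_a$ before $x_0$ and $U\ge U_a$ after it. If $x_0=\infty$, then $U=U_a$ almost everywhere for $\Lambda$. Otherwise, convexity and $\varphi'(U_a)=ax$ give
$$\varphi(U)-\varphi(U_a)\ \ge\ ax\,(U-U_a)\ \ge\ ax_0\,(U-U_a).$$
In both cases $\Lambda(\varphi(U))\ge\Lambda(\varphi(U_a))$. By (6) and (7),
$$\Lambda(\varphi(U_a))=-a^2\ell'(a)\ge d\,(a\ell(a))^2=d\,\Lambda(U)^2 .$$
Integrating (8) over $[1,\beta]$ proves the lower bound.

For the upper bound, write the middle expression as $\Lambda(\beta H-G)/(\Lambda(G)\Lambda(H))$. Bonferroni's inequality and (4) give $\beta H-G\le\binom\beta2R^2x^2$, so the numerator is at most $\beta(\beta-1)R^2d$. By (4), (6) and (7), we have $\Lambda(H)\ge Re^{-Rd}$ and $\Lambda(G)\ge\beta Re^{-\beta Rd}$. The bound follows. $\blacksquare$

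### C. Sharp Bounds for the Hierarchy

With $N_0:=0$, define
$$\Gamma:=\sum_{k=1}^n(N_k-N_{k-1})\,d_k .$$
The factor $N_k-N_{k-1}$ counts the devices whose paths first meet that of a given device at tier $k$. To minimize $\Gamma$, we use Ramanujan's integral [13], [14]: for $0<z<1$,
$$\int_0^\infty\frac{d\omega}{(1+\omega^2)(1+z^2\omega^2)(1+z^4\omega^2)\cdots}=\frac\pi{2\psi(z)}. \tag{9}$$

**Theorem 1.** *For every Poisson-fed hierarchy with $b_k\ge b\ge2$ and every $r>0$,*
$$\frac S{\psi(1/b)}\ \le\ \Gamma\ \le\ S_{\rm eff}(r)\ \le\ \min\big\{S,\ e^{3r\max_ks_k}\,\Gamma\big\}. \tag{10}$$
*If $n=1$, then $S_{\rm eff}(r)=S$. If the hierarchy is balanced, then*
$$S_{\rm eff}(r)\le\frac S{\psi(1/b)}\Big(1+\frac1{n(b-1)}\Big)e^{3rS/n}. \tag{11}$$

*Proof.* *Step 1: comparison with $S$.* Let $R$ be the input rate of a tier-$k$ server. By Lemma 1 and (4),
$$R_k=\int_0^\infty G_k(x)\,\frac{e^{-x/m_k}}{m_k^2}\,dx\ge\frac R{1+Rm_k}.$$
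Hence $N_k/R_k\le N_k/R+s_k$. Here $N_k/R$ equals $N_{k-1}/R_{k-1}$ for $k\ge2$, and $1/r$ for $k=1$. Summing gives $S_{\rm eff}\le S$.

*Step 2: comparison with $\Gamma$.* Put $v_k:=N_k/\Lambda_k(G_k)$, so that $v_n=1/r+S_{\rm eff}$. By (6), $v_1=1/(r\ell_1(N_1r))$. By (7),
$$N_1d_1\le v_1-1/r\le N_1d_1e^{rN_1d_1}. \tag{12}$$
For $k\ge2$, equation (5) gives
$$v_k-v_{k-1}=N_{k-1}\Big(\frac{b_k}{\Lambda_k(G_k)}-\frac1{\Lambda_k(H_{k-1})}\Big).$$
By Lemma 2, this is $(N_k-N_{k-1})d_k$ times a factor between $1$ and $e^{(b_k+1)R_{k-1}d_k}$.

Now $(b_k+1)R_{k-1}\le\frac32rN_k$, and $N_kd_k\le\sum_{j\ge k}s_jN_k/N_j\le2\max_js_j$. So every exponent, including the one in (12), is at most $3r\max_js_j$. Summing over $k$ gives both comparisons with $\Gamma$.

*Step 3: the constant.* Let $z=1/b$ and $Z=\sum_{i\ge0}z^i\xi_i$. The characteristic function $\chi$ of $Z$ is the integrand in (9), and $\chi(z\omega)=(1+\omega^2)\chi(\omega)$. Hence
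$$\frac{1-\chi(\omega)}{\omega^2}-\frac{1-\chi(z\omega)}{\omega^2}=\chi(\omega).$$
Integrate this identity, and use $\mathbb E|Z|=\frac2\pi\int_0^\infty(1-\chi(\omega))\,\omega^{-2}d\omega$ together with (9). The result is
$$(1-z)\,\mathbb E|Z|=1/\psi(z). \tag{13}$$

*Step 4: the lower bound on $\Gamma$.* Let $\alpha_i:=\mathbb E[\xi_i\operatorname{sgn}Z]$, so that $\sum_iz^i\alpha_i=\mathbb E|Z|$. Let $Z'$ be $Z$ with $\xi_i$ and $\xi_{i+1}$ exchanged. Since $Z-Z'$ has the sign of $\xi_i-\xi_{i+1}$,
$$\alpha_i-\alpha_{i+1}=\tfrac12\,\mathbb E\big[(\xi_i-\xi_{i+1})(\operatorname{sgn}Z-\operatorname{sgn}Z')\big]\ge0 .$$
Also, $d_k=\mathbb E\big|\sum_{i=0}^{n-k}m_{k+i}\xi_i\big|\ge\sum_{i=0}^{n-k}\alpha_im_{k+i}$. We insert this into $\Gamma$, sum by parts, and use $N_{j-i}\le z^iN_j$:
$$\begin{aligned}
\Gamma&\ge\sum_{j=1}^nm_j\Big[\alpha_0N_j-\sum_{i=1}^{j-1}(\alpha_{i-1}-\alpha_i)N_{j-i}\Big]\\
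&\ge\sum_{j=1}^ns_j\Big[\alpha_0-\sum_{i\ge1}(\alpha_{i-1}-\alpha_i)z^i\Big]=S(1-z)\,\mathbb E|Z| .
\end{aligned}$$
By (13), this completes the proof of (10).

*Step 5: sharpness.* If $n=1$, then $\Gamma=S$. In a balanced hierarchy $m_{k+i}=z^im_k$, so Jensen's inequality gives $d_k\le m_k\mathbb E|Z|$. Therefore
$$\Gamma\le\frac Sn\big(1+(n-1)(1-z)\big)\,\mathbb E|Z|=\frac S{\psi(z)}\Big(1+\frac1{n(b-1)}\Big),$$
and (11) follows from (10). $\blacksquare$

Some branching is necessary for a bounded gain. If we allowed $b_k=1$ and $s_k=S/n$ for all $k$, then $v_n=v_1$ and $N_1d_1\le S\sqrt{2/n}$. By (12), $S_{\rm eff}$ would tend to zero.

## IV. Mean-Field Age and Game

### A. Reduction to a Single Server

We return to the devices of Section II. Device 1 uses any fixed policy with $p<1$. The other devices draw their parameters independently from a fixed finite set of types, with mean output rate $\bar r>0$. We take $\Delta^{\rm sh}$ to be the AoI of device 1, averaged over these types.

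Let $Y_1,Y_2,\ldots$ be i.i.d. output gaps of device 1. Let $K$ be an independent geometric variable on $\{1,2,\ldots\}$ with mean $1+\rho$. Define $\Delta^{\rm MF}(\rho)$ as the value of (1) for $A=Y_1+\cdots+Y_K$.

Thus $\Delta^{\rm MF}(\rho)$ is the AoI when each transmitted packet is independently delivered at once with probability $1/(1+\rho)$, and is otherwise lost. This is the single-server mean-field AoI, for which [1] gives a closed form. It is continuous and increasing in $\rho$, and it equals $(1+\rho)/r$ if $p=0$.

**Theorem 2.** *Fix $S$, the type distribution and the policy of device 1. Along every sequence of hierarchies with $\tau\to0$,*
$$\Delta^{\rm sh}-\Delta^{\rm MF}\big(\bar r\,S_{\rm eff}(\bar r)\big)\to0 .$$

*Proof.* The *route* of a task leaves each server at the first ring after reaching it, whether or not the task has been preempted. One route *catches* another if it reaches a server strictly later, but before the other has left. The two routes coincide from then on. Consequently, every arrival of a route at a server is also an arrival of a real packet. A task is therefore delivered exactly when its route is never caught. Routes along a common path keep their order, so a task is never caught by an earlier task of its own device.

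*Step 1: the dangerous entry times.* A *probe* is a route that enters tier 1 from device 1 at a given time $t$. It crosses the hierarchy in mean time $\tau$. Let $B_j(t)$ be the set of times $u$ such that a route entering tier 1 from device $j$ at time $u$ catches the probe. This set depends only on the clocks of the hierarchy.

Let $k(j)$ be the lowest tier at which devices $1$ and $j$ share a server, with $k(1)=1$. Put $\tau_j:=\sum_{k\ge k(j)}m_k$. Then $\sum_j\tau_j=\sum_kN_km_k=S$. Let $I_j$ be the time interval that the probe spends in tiers $k(j),\ldots,n$. We have $\mathbb E|I_j|=\tau_j$ and $\mathbb E|I_j|^2\le2\tau_j^2$.

Let $T_j^u$ be the time that the route from $(j,u)$ takes to reach tier $k(j)$. It is independent of $I_j$. It has the law of a variable $T_j$ of mean $\tau-\tau_j$, whatever $u$ is. If $u\in B_j(t)$, then $u+T_j^u\in I_j$. For every nonnegative function $\phi$, Fubini's theorem gives
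$$\mathbb E\Big[\int_{B_j(t)}\phi(T_j^u)\,du\ \Big|\ I_j\Big]\le|I_j|\,\mathbb E\phi(T_j). \tag{14}$$

For $u\in B_j(t)$, the part of $B_j(t)$ after $u$ has measure at most $T_j^u+|I_j|$. So (14) yields
$$\mathbb E|B_j(t)|^2\le2\tau_j(\tau-\tau_j)+4\tau_j^2\le4\tau\tau_j.$$
Moreover, if $u\in B_j(t)$ and $u<t-\delta$, then $T_j^u>\delta$. Summing over $j$ and using Markov's inequality, we get
$$\sum_j\mathbb E|B_j(t)|\le S,\qquad\sum_j\mathbb E|B_j(t)|^2\le4\tau S,\qquad\sum_j\mathbb E\big|B_j(t)\cap(-\infty,t-\delta)\big|\le\frac{\tau S}\delta. \tag{15}$$

*Step 2: Poisson replacement.* Let $\mathcal E_t$ be the event that no task of a device $j\ne1$ catches the probe at $t$. Fix $t_1<\cdots<t_l$, and let $r_*$ be the largest output rate of any type.

A transmitter is idle just after a departure. Its pair intensity at lag $x$ is therefore $r_j^2(1-e^{-(c_j+\mu_{1j})x})\le r_j^2$. By Bonferroni's inequalities, it emits nothing in a set $B$ with probability between $1-r_j|B|$ and $1-r_j|B|+r_*^2|B|^2/2$. After averaging over its type, this probability is within $r_*^2|B|^2/2$ of $e^{-\bar r|B|}$.

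Given the clocks of the hierarchy, the devices are independent. Apply the last estimate with $B=\bigcup_iB_j(t_i)$. By (15), replacing all devices $j\ne1$ by Poisson streams of rate $\bar r$ changes $\mathbb P(\bigcap_i\mathcal E_{t_i})$ by at most $2l^2r_*^2\tau S$. Adding an interfering Poisson stream of rate $\bar r$ at device 1 changes it by at most $l\bar r\tau$.

We now have the system of Section III. By the Palm property of Poisson processes and symmetry, a single probe escapes with probability exactly
$$q:=1/(1+\bar rS_{\rm eff}(\bar r)).$$

Choose $\delta>0$ so that the windows $(t_i-\delta,t_i+\delta)$ are disjoint. Replace the $i$th escape event by the event that the probe exits within its window and is not caught by a packet entering in that window. These new events are independent. By (15), each differs from the original with probability at most $(1+\bar rS)\tau/\delta$. Hence, in the original system,
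$$\mathbb P\Big(\bigcap_{i=1}^l\mathcal E_{t_i}\Big)-q^l\to0. \tag{16}$$

*Step 3: convergence in law.* Theorem 1 gives $q\ge1/(1+\bar rS)$. It suffices to treat subsequences along which $q$ converges, say to $1/(1+\rho)$.

Tasks of device 1 generated after time $0$ leave its transmitter at the times $t_i=Y_1+\cdots+Y_i$. These times are independent of the hierarchy and of the other devices. For fixed $l$, the transit times of the first $l$ routes tend to zero in probability. So, with probability tending to one, none of them is caught by a later task of device 1.

By (16) and inclusion–exclusion, their delivery indicators, given the $t_i$, converge to i.i.d. Bernoulli variables of mean $1/(1+\rho)$. Letting $l\to\infty$ shows that $A$ converges in law to $Y_1+\cdots+Y_K$.

*Step 4: a uniform tail bound.* Condition on the types, and fix an integer $M\ge2$. Call the block $(0,2M]$ *good* if device 1 generates an offloaded task in $(M,M+1]$ whose route exits by time $2M$ and is not caught by any task generated in the block. This event depends only on arrivals and rings in the block.

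With a fixed probability $p_0>0$, device 1 generates exactly one offloaded task in $(M,M+2]$ and transmits it by time $M+1$. Compare each device $j\ne1$ with a Poisson stream of rate $r_j$, as in Step 2. Jensen's inequality and (15) give $\mathbb P(\mathcal E_t)\ge e^{-r_*S}-2r_*^2\tau S$. The transit time exceeds $1$ with probability at most $\tau$. For all small $\tau$, a block is therefore good with probability at least $q_0:=p_0e^{-r_*S}/2$.

A task generated before time $0$ can catch one generated after time $M$ only if it needs more than $M$ to reach their first common server. Apply the argument for (14) with the transmitter time added to $T_j$. The probability that this happens to some task of device 1 generated in $(M,M+1]$ is at most
$$c\sum_{j\ne1}c_j\tau_j\,\mathbb P\big(\exp(\mu_{1j})+T_j>M\big)\le Ce^{-\gamma M}.$$
Here we fix $\gamma>0$ below every transmitter rate and use $\mathbb Ee^{\gamma T_j}\le(1-\gamma\tau)^{-1}\le2$ for small $\tau$. The constant $C$ does not depend on the hierarchy or on the realized types.

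Taking $M$ consecutive blocks gives
$$\mathbb P(A>2M^2)\le(1-q_0)^M+CMe^{-\gamma M}.$$
Thus $\mathbb P(A>t)$ has an integrable bound that is uniform for small $\tau$. Dominated convergence in (1) finishes the proof. $\blacksquare$

### B. The Gain from Sharing

Define the *gain* $g:=S/S_{\rm eff}(\bar r)$. By Theorem 2, the hierarchy acts in the limit as the single ES of [1] with $\mu_3=g/S$. By Theorem 1, $1\le g\le\psi(1/b)$. We can now answer Problem 1.

**Theorem 3.** *Let all devices be identical, with $p<1$ and output rate $r$. Fix $S$ and $b\ge2$. Along every sequence of hierarchies with $b_k\ge b$ and $\tau\to0$,*
$$\Delta^{\rm MF}\Big(\frac{rS}{\psi(1/b)}\Big)\le\liminf\Delta^{\rm sh}\le\limsup\Delta^{\rm sh}\le\Delta^{\rm MF}(rS).$$
*The left side is the limit for balanced hierarchies with $n\to\infty$. The right side is the limit for $n=1$ and $N\to\infty$. If $p=0$, the two sides are*
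$$\frac1r+\frac S{\psi(1/b)}\qquad\text{and}\qquad\frac1r+S=\Delta^{\rm sl},$$
*and the supremum of $\limsup\Delta^{\rm sl}/\Delta^{\rm sh}$, over device rates and such sequences, is $\psi(1/b)$.*

*Proof.* The bounds follow from Theorem 2, (10) and the monotonicity of $\Delta^{\rm MF}$. They are attained by (11) and by the case $n=1$ of Theorem 1. For $p=0$, use (2) and $\Delta^{\rm MF}(\rho)=(1+\rho)/r$. The largest limiting ratio is then $(1+rS)/(1+rS/\psi(1/b))$, which increases to $\psi(1/b)$ as $r\to\infty$. $\blacksquare$

### C. Selfish Devices

In [1], a device minimizes its mean power plus $V$ times its AoI. The mean transmission power is $\mu_1$ times the busy fraction of the transmitter, which equals $r$. Consider identical devices with $p=0$, each choosing $r\in(0,r_{\max}]$ through $\mu_1$.

In the limiting shared system, a symmetric mean-field equilibrium is a pair $(r,\rho)$ with two properties:

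1. Optimality: $r$ minimizes $r+V(1+\rho)/r$ for the given $\rho$.
2. Consistency: $\rho=rS/g$, where $g$ is the limiting gain at rate $r$.

**Corollary 1.** *At such an equilibrium with $r<r_{\max}$, a device pays less than its optimal cost under slicing if and only if*
$$(2-g)\,S\sqrt V<4(g-1).$$
*Slicing is strictly cheaper for a single server, and it is strictly cheaper for all hierarchies if $S\sqrt V\ge7.17$.*

*Proof.* Optimality gives $r^2=V(1+\rho)$ and the cost $2r$. By consistency, $r$ is the positive root of $Q(y)=y^2-VSy/g-V$. Since $\sqrt V\le r$, the rate $\sqrt V$ is feasible. It is optimal under slicing, with cost $2\sqrt V+VS$. The saving from sharing therefore has the sign of
$$Q\Big(\sqrt V+\frac{VS}2\Big)=\frac{V^{3/2}S}{4g}\Big[4(g-1)-(2-g)S\sqrt V\Big].$$
This is negative for $g=1$. In general $g\le\psi(1/2)<1.6417$, so $4(g-1)/(2-g)<7.17$. $\blacksquare$

## V. Numerical Results

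By (10), the gain tends to $S/\Gamma$ as $r\to0$. For a balanced hierarchy with $z=1/b$,
$$\Gamma=\frac Sn\Big(e_n+(1-z)\sum_{j=1}^{n-1}e_j\Big),\qquad e_j:=\mathbb E\Big|\sum_{i=0}^{j-1}z^i\xi_i\Big|=\prod_{i=1}^{j-1}\frac{1-z^{2i+1}}{1-z^{2i}}.$$
The product follows from partial fractions and the $q$-binomial theorem. Table I evaluates this formula.

**Table I.** Light-load gain $S/\Gamma$ of balanced hierarchies.

| $b$ | $n=1$ | $n=2$ | $n=3$ | $n=5$ | $n=10$ | $n\to\infty$ |
|---|---|---|---|---|---|---|
| 2 | 1 | 1.200 | 1.311 | 1.424 | 1.525 | 1.642 |
| 3 | 1 | 1.143 | 1.209 | 1.269 | 1.318 | 1.372 |
| 4 | 1 | 1.111 | 1.158 | 1.199 | 1.231 | 1.266 |

As a check at positive load, take $n=b_2=2$ and $N_1=r=s_1=s_2=1$. Lemma 1 gives $1-H_1(x)=(1+x/2)e^{-x}$, and then $R_2=23/32$. Solving the six-state occupancy chain gives the same rate. Hence $S_{\rm eff}=41/23\approx1.783$, which lies between $\Gamma=5/3$ and $S=2$.

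## VI. Discussion and Conclusion

For identical, fully offloading devices in the mean-field limit, sharing one preemptive server gives the same average AoI as slicing it. Sharing a branching hierarchy divides the servers' contribution by up to $\psi(1/b)$. The gain comes from the non-Poisson spacing of packets. Packets that have left a common server rarely follow each other closely, so they collide less often at the faster servers above it. Since $\psi(1/2)<2$, selfish transmission at an interior equilibrium cancels even the largest gain once freshness is valued highly enough.

The throughput bounds hold for every finite Poisson-fed hierarchy, but our AoI statements require $\tau\to0$. Whether $\Delta^{\rm sl}/\psi(1/b)\le\Delta^{\rm sh}\le\Delta^{\rm sl}$ holds for identical, fully offloading devices in every finite hierarchy remains open.
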